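\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newcommand{\iy}{\infty}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rb}{\overline{\mathbf{R}}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\el}{e_{\lambda}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\sd}{\leq_{\textnormal{st}}}
\newcommand{\Msd}{\leq^{*}_{\textnormal{st}}}
\newcommand{\Csd}{\leq^{\textnormal{C}}_{\textnormal{st}}}
\newcommand{\PE}{\textnormal{P}_{\exp}(\R)}
\newcommand{\Pos}{\mathcal{P}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}[theo]{Definition}
\newtheorem{pr}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rk}[theo]{Remark}

\title{Stochastic domination for iterated convolutions without large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

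\begin{document}

\begin{abstract}
Let $\mu$ and $\nu$ be probability measures on $\R$ with all exponential moments finite. Aubrun and Nechita proved that $\mu^{*n}$ is stochastically dominated by $\nu^{*n}$ for all large $n$, provided that strict inequalities hold between their Laplace transforms, their means and the endpoints of their supports. We give a short elementary proof: round the measures to a lattice, obtain a catalyst by factoring one polynomial, and remove the catalyst. We then recover their description of the closure of this relation and their approximation theorems for the majorization of finite probability vectors.
\medskip

\textbf{Domination stochastique des convolutions it\'er\'ees, sans grandes d\'eviations}

\noindent
\textsc{R\'esum\'e.} Aubrun et Nechita ont montr\'e que, pour deux lois exponentiellement int\'egrables, des in\'egalit\'es strictes entre les transform\'ees de Laplace, les moyennes et les extr\'emit\'es des supports entra\^inent la domination stochastique des grandes puissances de convolution. Nous en donnons une preuve courte, qui repose sur la factorisation d'un polyn\^ome.
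\end{abstract}
\maketitle

\section*{Introduction and notations}

This note gives a new proof of the main result of Aubrun and Nechita \cite[Proposition 2.5 and Theorem 3.3]{an}, with the same hypotheses. The result says that, for exponentially integrable measures, the natural necessary conditions for $\nu^{*n}$ to dominate $\mu^{*n}$ become sufficient for all large $n$ when they hold strictly. The original proof uses Cram\'er's theorem, compares two Legendre transforms, and applies the P\'olya--Dini theorem to get uniformity in the threshold, once for each tail. Mu, Pomatto, Strack and Tamuz \cite{mpst1} also use large deviations for comparisons of this kind, and obtain bounds on $n$. Fritz \cite{f1} extends the result to compactly supported measures on topological abelian groups, by means of his Vergleichsstellensatz for preordered semirings \cite{f2}, which requires a substantial theory.

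The proof below estimates no tail probability, uses no limit theorem of probability theory, and treats all thresholds at once. We round $\mu$ upwards and $\nu$ downwards to a fine lattice, keeping one lattice step in reserve. The hypothesis then says that a certain polynomial is positive on $(0,+\iy)$. Factoring this polynomial produces a finitely supported catalyst. The same catalyst serves for $n$ copies and can be removed at the cost of a fixed translation, which the $n$ reserved steps exceed when $n$ is large.

The ingredients are known, and our contribution is to observe that they suffice. The lemma on polynomials is Poincar\'e's \cite{poincare}; we include its proof. The closest earlier work is that of Turgut \cite{turgut}, who combined this lemma with a discretization to construct catalysts for majorization. Lemma \ref{lattice} is the analogue of his construction for stochastic domination. A different direct construction of catalysts, by truncated Gaussians, is given in \cite{mpst2}. Reusing a catalyst and discarding it at a bounded cost appears in the work of Duan, Feng and Ying \cite{dfy}. Fritz \cite{f2} also passes from a catalytic statement to an asymptotic one with the help of compactness.

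Sections \ref{sec:dom} and \ref{sec:main} contain the whole proof of the criterion. Section \ref{sec:top} deduces the closure theorem. The consequences for majorization are stated in Section \ref{sec:maj} and proved in Section \ref{sec:proofs}.

Our notation mostly follows \cite{an}. We put $\N=\{0,1,\dots\}$, $\Rb=[-\iy,+\iy]$ and $\el(x)=\exp(\lambda x)$. The endpoints in $\Rb$ of the support of $\mu$ are $\min\mu$ and $\max\mu$. The class $\PE$ of \emph{exponentially integrable} measures consists of the probability measures $\mu$ on $\R$ with $\int\el\,d\mu<\iy$ for every real $\lambda$. As in \cite{f1,mpst2}, we collect the relevant statistics of $\mu\in\PE$ in one function $K_\mu:\Rb\to\Rb$, given by
\[ K_\mu(\lambda)=\frac1\lambda\log\int\el\,d\mu \qquad (\lambda\in\R\setminus\{0\}), \]
\[ K_\mu(-\iy)=\min\mu,\qquad K_\mu(0)=\int x\,d\mu(x),\qquad K_\mu(+\iy)=\max\mu. \]
This function is finite on $\R$ and continuous on $\Rb$. Continuity at $0$ holds because the mean is the derivative of $\log\int\el\,d\mu$ at $\lambda=0$. Continuity at $+\iy$ follows from $t+\lambda^{-1}\log\mu[t,+\iy)\leq K_\mu(\lambda)\leq\max\mu$, valid for $\lambda>0$ and $t<\max\mu$. Reflecting $\mu$ gives continuity at $-\iy$.

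\section{Stochastic domination and catalysts}\label{sec:dom}

\begin{defn}
For probability measures $\mu,\nu$ on $\R$, the relation $\mu\sd\nu$ means that $\mu[t,+\iy)\leq\nu[t,+\iy)$ for every real $t$. A \emph{catalyst} for $(\mu,\nu)$ is a probability measure $\pi$ such that $\mu*\pi\sd\nu*\pi$.
\end{defn}

We use three standard properties of this order. If $X\leq Y$ almost surely, the law of $X$ is dominated by that of $Y$. If $\mu\sd\nu$, then $\int f\,d\mu\leq\int f\,d\nu$ for every non-decreasing $f$ which is integrable for both measures. Finally, $\mu\sd\nu$ implies $\mu*\rho\sd\nu*\rho$ for every probability measure $\rho$.

A bounded catalyst can be traded for a translation which does not depend on the number of copies.

\begin{lemma}\label{removal}
If $(\alpha,\beta)$ has a catalyst $\pi$ supported in $[0,L]$, then $\alpha^{*n}\sd\beta^{*n}*\delta_L$ for all $n\geq1$.
\end{lemma}

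\begin{proof}
Use $\alpha*\pi\sd\beta*\pi$ to replace the factors $\alpha$ by $\beta$ one at a time. Since $\delta_0\sd\pi\sd\delta_L$, we get
\[ \alpha^{*n}\sd\alpha^{*n}*\pi\sd\alpha^{*(n-1)}*\beta*\pi\sd\cdots\sd\beta^{*n}*\pi\sd\beta^{*n}*\delta_L. \qedhere \]
\end{proof}

\section{Iterated convolutions and Poincar\'e's lemma}\label{sec:main}

\begin{defn}
Let $\mu,\nu\in\PE$. We write $\mu\Msd\nu$ if $\mu^{*n}\sd\nu^{*n}$ for some $n\geq1$, and $\mu\Csd\nu$ if $(\mu,\nu)$ has a catalyst in $\PE$.
\end{defn}

We first recall the necessary conditions.

\begin{lemma}\label{easy}
Let $\mu,\nu\in\PE$. If $\mu\Msd\nu$ or $\mu\Csd\nu$, and in particular if $\mu\sd\nu$, then $K_\mu\leq K_\nu$ on $\Rb$.
\end{lemma}

\begin{proof}
Fix a real $\lambda\neq0$. The map $\mu\mapsto K_\mu(\lambda)$ is additive under convolution, and it respects $\sd$ because $\el/\lambda$ is increasing. Dividing by $n$, or cancelling $K_\pi(\lambda)$, gives $K_\mu(\lambda)\leq K_\nu(\lambda)$. Continuity gives the remaining three points.
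\end{proof}

The main result is the converse under strict inequalities.

\begin{theo}[{\cite[Proposition 2.5]{an}}]\label{main}
Let $\mu,\nu\in\PE$ satisfy $K_\mu<K_\nu$ on $\Rb$, that is,
\begin{enumerate}
\item[(a)] $\int\el\,d\mu<\int\el\,d\nu$ for all $\lambda>0$,
\item[(b)] $\int\el\,d\mu>\int\el\,d\nu$ for all $\lambda<0$,
\item[(c)] $\int x\,d\mu(x)<\int x\,d\nu(x)$,
\item[(d)] $\max\mu<\max\nu$,
\item[(e)] $\min\mu<\min\nu$.
\end{enumerate}
Then there is an integer $N$ such that $\mu^{*n}\sd\nu^{*n}$ for every $n\geq N$. Moreover, $(\mu,\nu)$ has a finitely supported catalyst.
\end{theo}

Let $\Pos$ be the set of nonzero polynomials with non-negative coefficients; it is closed under products. Our tool is the following fact \cite{poincare}, see also \cite{ms}. We prove it by the classical device of squaring the roots.

\begin{lemma}[Poincar\'e]\label{poincare}
If a real polynomial $D$ is positive on $(0,+\iy)$, then $CD\in\Pos$ for some $C\in\Pos$.
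\end{lemma}

\begin{proof}
The polynomial $D$ is a product of a positive constant, of factors $z+r$ with $r\geq0$, and of factors
\[ q_{r,\theta}(z)=z^2-2rz\cos\theta+r^2,\qquad r>0,\quad 0<\theta<\pi. \]
It is therefore enough to treat $D=q_{r,\theta}$. We use induction on the least $m\in\N$ with $2^m\theta\geq\pi/2$. If $m=0$, take $C=1$. Otherwise $\theta<\pi/2$, so $q_{r,\theta}(-z)\in\Pos$, and
\[ q_{r,\theta}(-z)\,q_{r,\theta}(z)=(z^2+r^2)^2-4r^2z^2\cos^2\theta=q_{r^2,2\theta}(z^2). \]
The induction hypothesis provides a multiplier $C_1\in\Pos$ for $q_{r^2,2\theta}$. Take $C(z)=C_1(z^2)\,q_{r,\theta}(-z)$.
\end{proof}

On a lattice, the multiplier $C$ is the generating function of a catalyst.

\begin{lemma}\label{lattice}
Let $h>0$, and let $\alpha,\beta$ be finitely supported probability measures on $h\Z$ with $K_\alpha<K_\beta$ on $\R$. Then $(\alpha,\beta)$ has a catalyst with finite support in $h\N$.
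\end{lemma}

\begin{proof}
After a change of scale and a common translation of $\alpha$ and $\beta$, we may assume that $h=1$ and that both measures live on $\N$. Let $G_\alpha(z)=\sum_m\alpha(\{m\})z^m$. Integrating the identity $z^m-1=(z-1)\sum_{0\leq j<m}z^j$ in $m$ against $\beta-\alpha$ gives
\begin{equation}\label{tails}
\frac{G_\beta(z)-G_\alpha(z)}{z-1}=\sum_{j\geq0}\bigl(\beta(j,+\iy)-\alpha(j,+\iy)\bigr)z^j.
\end{equation}
Call this polynomial $D_{\alpha,\beta}$. Its coefficients are all non-negative exactly when $\alpha\sd\beta$.

The left side of \eqref{tails} shows that $D_{\alpha,\beta}(e^\lambda)$ has the sign of $K_\beta(\lambda)-K_\alpha(\lambda)$ for every real $\lambda$; for $\lambda=0$, both equal $G_\beta'(1)-G_\alpha'(1)$. Thus $D_{\alpha,\beta}$ is positive on $(0,+\iy)$. Take $C$ from Lemma \ref{poincare}, normalized by $C(1)=1$. Then $C=G_\pi$ for a finitely supported probability measure $\pi$ on $\N$. Convolution multiplies generating functions, so $D_{\alpha*\pi,\beta*\pi}=C\,D_{\alpha,\beta}\in\Pos$. Hence $\alpha*\pi\sd\beta*\pi$.
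\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $X$ and $Y$ have laws $\mu$ and $\nu$. For $k\geq1$, put $h_k=2^{-k}$ and let $\mu_k,\nu_k$ be the laws of
\[ X_k=h_k\left\lceil\frac{\max(X,-k)}{h_k}\right\rceil+h_k,\qquad Y_k=h_k\left\lfloor\frac{\min(Y,k)}{h_k}\right\rfloor. \]
By (d) and (e), $X$ is bounded above and $Y$ is bounded below. So $\mu_k$ and $\nu_k$ have finite support in $h_k\Z$. Moreover $X_k$ decreases to $X$, $Y_k$ increases to $Y$, and $X+h_k\leq X_k$.

For every $\lambda\in\Rb$, the sequence $K_{\mu_k}(\lambda)$ decreases to $K_\mu(\lambda)$ and $K_{\nu_k}(\lambda)$ increases to $K_\nu(\lambda)$. For real $\lambda$ the limits follow by dominated convergence, as $|X_k|\leq|X|+1$ and $|Y_k|\leq|Y|+1$. For $\lambda=\pm\iy$, the two numbers are within $2h_k$ of $\max(K_\mu(\lambda),-k)$ and $\min(K_\nu(\lambda),k)$ respectively. Hence the open sets $\{K_{\mu_k}<K_{\nu_k}\}$ increase with $k$ and cover the compact space $\Rb$. One of them is therefore all of $\Rb$. Fix such a $k$ and write $h=h_k$.

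By Lemma \ref{lattice}, the pair $(\mu_k,\nu_k)$ has a catalyst supported in $\{0,h,\dots,Nh\}$ for some integer $N\geq1$. It is also a catalyst for $(\mu,\nu)$, since $\mu\sd\mu_k$ and $\nu_k\sd\nu$. For $n\geq N$, Lemma \ref{removal} gives
\[ \mu^{*n}*\delta_{nh}\ \sd\ \mu_k^{*n}\ \sd\ \nu_k^{*n}*\delta_{Nh}\ \sd\ \nu^{*n}*\delta_{nh}. \]
Translating by $-nh$, we obtain $\mu^{*n}\sd\nu^{*n}$.
\end{proof}

\begin{rk}
Once the lattice is fixed, the proof gives $\mu^{*n}\sd\nu^{*n}$ as soon as $n$ is at least the degree of the multiplier $C$.
\end{rk}

\section{Topology of $\Msd$}\label{sec:top}

Let $\tau$ be the coarsest topology on $\PE$ which makes $\mu\mapsto\int f\,d\mu$ continuous for every continuous $f$ satisfying a bound $|f(x)|\leq Ae^{c|x|}$. This is the topology used in \cite{an}. The relation $\Msd$ is not closed for it \cite[Proposition 3.6]{an}, and the non-strict inequalities describe its closure.

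\begin{theo}[{\cite[Theorem 3.3 and Corollary 3.10]{an}}]\label{closure}
Viewed as subsets of $\PE^2$, the relations $\Msd$ and $\Csd$ have the same $\tau$-closure, namely
\[ F=\left\{(\mu,\nu)\in\PE^2:\ \int\el\,d\mu\leq\int\el\,d\nu\text{ for }\lambda\geq0,\ \ \int\el\,d\mu\geq\int\el\,d\nu\text{ for }\lambda\leq0\right\}. \]
\end{theo}

\begin{proof}
The set $F$ is closed by the definition of $\tau$, and it contains both relations by Lemma \ref{easy}. Conversely, let $(\mu,\nu)\in F$, and let $X,Y$ have laws $\mu,\nu$. For $k\geq1$, let $\alpha_k$ be the law of $\min(X,k)-1/k$ and $\beta_k$ the law of $\max(Y,-k)$. These variables converge to $X$ and $Y$, and their absolute values are at most $|X|+1$ and $|Y|$. So $\alpha_k,\beta_k\in\PE$, and $(\alpha_k,\beta_k)\to(\mu,\nu)$ for $\tau$ by dominated convergence. We have
\[ K_{\alpha_k}+1/k\leq K_\mu\leq K_\nu\leq K_{\beta_k} \]
on $\R\setminus\{0\}$, and hence on $\Rb$ by continuity. Since $\max\alpha_k$ and $\min\beta_k$ are finite, at least one of $K_{\alpha_k}$ and $K_{\beta_k}$ is finite at each point of $\Rb$. Thus $K_{\alpha_k}<K_{\beta_k}$ on $\Rb$, and Theorem \ref{main} gives both $\alpha_k\Msd\beta_k$ and $\alpha_k\Csd\beta_k$.
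\end{proof}

\section{Catalytic majorization}\label{sec:maj}

For completeness we derive the two theorems on finite probability vectors which motivated \cite{an}. Let $P_d$ be the set of probability vectors in $\R^d$ and $P_{<\iy}=\bigcup_dP_d$, where zero coordinates may be appended freely. Among the equivalent definitions of majorization \cite{mo}, we use this one:
\[ x\prec y\iff\sum_i(x_i-t)^+\leq\sum_i(y_i-t)^+\quad\text{for all }t\geq0. \]
Let $M_d(y)$ be the set of $x\in P_d$ such that $x^{\otimes n}\prec y^{\otimes n}$ for some $n\geq1$, and let $M_{<\iy}(y)=\bigcup_dM_d(y)$. Write $x_{\min}$ for the least nonzero coordinate of $x$, and $N_p(x)=\sum_{x_i>0}x_i^p$. Consider the conditions
\begin{enumerate}
\item[(C1)] $N_p(x)\leq N_p(y)$ for all $p\geq1$,
\item[(C2)] $N_p(x)\geq N_p(y)$ for all $0<p\leq1$.
\end{enumerate}

\begin{theo}[{\cite{an0}, \cite[Theorem 4.8]{an}}]\label{th1}
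If $x,y\in P_d$ satisfy \textnormal{(C1)}, then $x$ belongs to the $\ell_1$-closure of $M_{<\iy}(y)$.
\end{theo}

\begin{theo}[{\cite[Theorem 4.9]{an}}]\label{th2}
If $x,y\in P_d$ satisfy \textnormal{(C1)} and \textnormal{(C2)}, then $x$ belongs to the closure of $M_{d+1}(y)$.
\end{theo}

\section{Proof of the theorems on majorization}\label{sec:proofs}

We follow the strategy of \cite{an}, which is to pass from vectors to measures and to add small coordinates to $x$. To $x\in P_{<\iy}$ attach the measure $\mu_x=\sum_{x_i>0}x_i\delta_{\log x_i}$, a construction which Aubrun and Nechita trace to Kuperberg. For $p\in\Rb$ put $H_p(x)=-K_{\mu_x}(p-1)$. This is a continuous real function of $p$, with
\[ H_p(x)=\frac{\log N_p(x)}{1-p}\quad(p\in\R\setminus\{1\}),\qquad H_{-\iy}(x)=-\log x_{\min}. \]

\begin{pr}[{\cite[Proposition 5.1]{an}}]\label{vectors}
Let $x,y\in P_{<\iy}$. If $H_p(x)>H_p(y)$ for all $p\in\Rb$, then $x^{\otimes n}\prec y^{\otimes n}$ for all large $n$.
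\end{pr}

\begin{proof}
Since $\mu_{x^{\otimes n}}=\mu_x^{*n}$, Theorem \ref{main} gives $\mu_{x^{\otimes n}}\sd\mu_{y^{\otimes n}}$ for all large $n$. For any $w\in P_{<\iy}$ and $t\geq0$ we have $\sum_i(w_i-t)^+=\int(1-te^{-s})^+\,d\mu_w(s)$. The integrand is non-decreasing in $s$, and the conclusion follows.
\end{proof}

For $x\in P_d$, $0<\e\leq x_{\min}/2$ and $k\geq1$, let $x_{\e,k}\in P_{d+k}$ be the vector $(1-\e)x$ followed by $k$ coordinates equal to $\e/k$. Then $\|x_{\e,k}-x\|_1=2\e$ and
\[ \mu_{x_{\e,k}}=(1-\e)\,\mu_x*\delta_{\log(1-\e)}+\e\,\delta_{\log(\e/k)}\ \sd\ \mu_x*\delta_{\log(1-\e)}, \]
because $\e/k\leq(1-\e)x_{\min}$. The added atom moves to the left as $k$ grows. By Lemma \ref{easy}, $H_p(x_{\e,k})$ is therefore non-decreasing in $k$, and
\begin{equation}\label{gain}
H_p(x_{\e,k})\geq H_p(x)-\log(1-\e)>H_p(x)\qquad(p\in\Rb).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
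Fix $\e$ as above, and consider the increasing sequence of open sets $U_k=\{p\in\Rb:H_p(x_{\e,k})>H_p(y)\}$. By (C1) and continuity, $H_p(x)\geq H_p(y)$ on $[1,+\iy]$, so each $U_k$ contains $[1,+\iy]$ by \eqref{gain}. For $p\in[-\iy,1)$ we have $H_p(x_{\e,k})\to+\iy$ as $k\to\iy$. Indeed $N_p(x_{\e,k})\geq\e^pk^{1-p}$ for real $p$, and $H_{-\iy}(x_{\e,k})=\log(k/\e)$. So the sets $U_k$ cover $\Rb$, and by compactness $U_k=\Rb$ for some $k$. Proposition \ref{vectors} gives $x_{\e,k}\in M_{<\iy}(y)$. Let $\e\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Now $H_p(x)\geq H_p(y)$ on $[0,+\iy]$, so $H_p(x_{\e,1})>H_p(y)$ there by \eqref{gain}. Let $a$ be the number of nonzero coordinates of $x$. The inequality $H_0(x)\geq H_0(y)$ says that $y$ has at most $a$ nonzero coordinates. Assume also that $\e<y_{\min}^{a+1}$. For real $p<0$, the arithmetic--geometric mean inequality gives
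\[ N_p(x_{\e,1})\geq a+\e^p\geq(a+1)\,\e^{p/(a+1)}>a\,y_{\min}^p\geq N_p(y), \]
so $H_p(x_{\e,1})>H_p(y)$. The same holds at $p=-\iy$, since $\e<y_{\min}$. Proposition \ref{vectors} gives $x_{\e,1}\in M_{d+1}(y)$. Let $\e\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{an0} G. Aubrun and I. Nechita, \emph{Catalytic majorization and $\ell_p$ norms}, Comm. Math. Phys. \textbf{278} (2008), 133--144.

\bibitem{an} G. Aubrun and I. Nechita, \emph{Stochastic domination for iterated convolutions and catalytic majorization}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{45} (2009), 611--625. Statement numbers refer to arXiv:0707.0211.

\bibitem{dfy} R. Duan, Y. Feng and M. Ying, \emph{Entanglement-assisted transformation is asymptotically equivalent to multiple-copy transformation}, arXiv:quant-ph/0412077.

\bibitem{f1} T. Fritz, \emph{Characterizing the asymptotic and catalytic stochastic orders on topological abelian groups}, arXiv:2004.13655. Also circulated as \emph{The asymptotic comparison of random walks on topological abelian groups}.

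\bibitem{f2} T. Fritz, \emph{Abstract Vergleichsstellens\"atze for preordered semifields and semirings II}, arXiv:2112.05949.

\bibitem{mo} A. W. Marshall and I. Olkin, \emph{Inequalities: Theory of Majorization and Its Applications}, Academic Press, 1979.

\bibitem{ms} T. S. Motzkin and E. G. Straus, \emph{Divisors of polynomials and power series with positive coefficients}, Pacific J. Math. \textbf{29} (1969), no.~3.

\bibitem{mpst1} X. Mu, L. Pomatto, P. Strack and O. Tamuz, \emph{From Blackwell dominance in large samples to R\'enyi divergences and back again}, Econometrica \textbf{89} (2021), 475--506.

\bibitem{mpst2} X. Mu, L. Pomatto, P. Strack and O. Tamuz, \emph{Monotone additive statistics}, Econometrica \textbf{92} (2024), 995--1031.

\bibitem{poincare} H. Poincar\'e, \emph{Sur les \'equations alg\'ebriques}, C. R. Acad. Sci. Paris \textbf{97} (1883), 1418--1419.

\bibitem{turgut} S. Turgut, \emph{Necessary and sufficient conditions for the trumping relation}, arXiv:0707.0444.

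\end{thebibliography}

\end{document}
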